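# Finding duplicates in a data stream by taking a maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of $n$ increments, each of magnitude at most $\mathrm{poly}(n)$, defines frequencies on an alphabet $[m]$. Gopalan and Radhakrishnan proved that if the frequencies have a positive sum, then a letter of positive frequency can be found with probability $3/4$ in one pass, using $O(\log^2 n\log m)$ bits. We give a short, self-contained proof of their theorem. The algorithm weights the letters at random, reads a few candidates from one hash table, and returns the candidate with the largest counter in another. The analysis applies Chebyshev's inequality once and Markov's inequality once. It needs no pseudorandom generator, norm estimate, median or repetition. A second short argument recovers the known $O(\log^2 m)$ bound for finding duplicates, again with success probability $3/4$. Both algorithms use only $O(\log m)$ random bits.

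## 1 Introduction

A sequence that is longer than its alphabet must repeat a letter. Muthukrishnan [Mut05] and Tarui [Tar07] asked how much memory is needed to name such a letter when the sequence can only be read from left to right.

**PROBLEM 1.** FINDDUPLICATE: *Read more than $m$ letters from $[m]$, and output a letter that was read more than once.*

Gopalan and Radhakrishnan [GR09] showed that a randomized algorithm needs just one pass and $O(\log^3 m)$ bits. They deduced this from a theorem about streams in which frequencies may both rise and fall. The purpose of this paper is to give an elementary proof of that theorem.

**1.1 Related work** We know of two earlier routes to the result.

**Isolation:** The proof in [GR09] samples the alphabet at a randomly chosen rate. An isolation lemma shows that, with probability $\Omega(1/\log n)$, one positive letter outweighs the rest of the sample. That letter can then be read off bit by bit. The experiment is repeated, and false candidates are rejected by a test on Boolean halfspaces, derandomized with Nisan's generator [Nis92].

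**Sampling:** Jowhari, Sağlam and Tardos [JST11] reduce the problem to $\ell_1$-sampling, that is, to drawing a letter with probability roughly proportional to its absolute frequency. They find duplicates in $O(\log^2 m)$ bits, and prove this optimal for streams of length $m+1$. Theirs is the simplest earlier proof we know. The reduction is immediate, and the work lies in the sampler. It rescales the frequencies at random and runs three sketches:

- a count-sketch [CCF02] of the rescaled vector;
- an estimator for the $\ell_1$ norm of the original vector [KNW10];
- an estimator for the $\ell_2$ norm of the recovery error.

The two norm estimates drive a rejection test, which is analyzed conditionally on the scaling factor of each letter. The earlier $O(\log^3 m)$-bit sampler of Andoni, Krauthgamer and Onak [AKO11] also relies on a count-sketch and a norm estimate.

Our components all have precedents. Dividing by a uniform random number comes from priority sampling [DLT07] and precision sampling [AKO11]. The latter already uses pairwise independent weights of logarithmic mean, and Lemma 3.1 is a discrete form of facts from that line of work. In particular, Indyk, Price and Woodruff [IPW11] use Chebyshev's inequality to obtain a large positive rescaled coordinate in their multi-pass duplicate finder. Reading candidates bit by bit from hash buckets, and checking them in a second table, follows the heavy-hitter algorithms of Cormode and Muthukrishnan [CM05].

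Our contribution is the observation that *comparing signed estimates makes every acceptance test unnecessary*, and the short analysis that this permits.

**1.2 Our results** The input is a stream of increments $(i_1,c_1),\dots,(i_n,c_n)$, with $i_t\in[m]$ and $c_t\in\mathbb Z$. The frequency of the letter $i$ is $f[i]=\sum_{t:i_t=i}c_t$. As in [GR09], the algorithm knows $m,n\ge2$, and we assume throughout that $|c_t|\le n^{O(1)}$. No relation between $m$ and $n$ is required. Space is measured in bits and includes all stored randomness.

**PROBLEM 2.** FINDPOSITIVE: *Read a stream of $n$ increments whose frequencies satisfy $\sum_i f[i]>0$, and output a letter of positive frequency.*

The following is the main theorem of [GR09] (Theorems 1 and 7 there), with $O(\log m)$ random bits.

**THEOREM 1.** *FINDPOSITIVE can be solved in one pass, with success probability at least $3/4$, using $O(\log^2 n\log m)$ space and $O(\log m)$ random bits.*

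Sections 2–4 contain the whole proof. Section 5 shows that the same approach also reaches the sharper space bound of [JST11], at the price of a very large constant and a final scan of the alphabet.

**THEOREM 2.** *FINDPOSITIVE can be solved in one pass, with success probability at least $3/4$, using $O(\log n\log m)$ space and $O(\log m)$ random bits.*

Our algorithms always return a letter, so their failures go undetected. The algorithms of [GR09] and [JST11] can report failure instead, and [JST11] uses this to reduce the failure probability by repetition. That feature is not part of the theorem we reprove, and we do not obtain it.

**1.3 Sketch of the algorithm** Let $F=\sum_i|f[i]|$. Divide each frequency by a random number in $(0,1]$, and call the resulting vector $z$. This preserves all signs.

Suppose, for example, that the positive mass is shared equally by $s$ letters. The smallest of their divisors is about $1/s$, so one of them reaches $\Omega(F)$ whatever $s$ may be. Meanwhile, the total mass grows only by a logarithmic factor.

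If we hash the letters into logarithmically many buckets, this heavy letter is likely to outweigh the rest of its bucket, and we can read its name. The other buckets yield arbitrary names. We estimate $z$ at all the names and return the one with the largest estimate. The winner need not be the heavy letter. But its estimate is at least that of the heavy letter, so it too is positive if the errors are small. The algorithm never needs to know $F$.

## 2 Preliminaries

We recall the reduction in [GR09] from FINDDUPLICATE to FINDPOSITIVE. Issue $(i,-1)$ for every $i\in[m]$, and then $(s,+1)$ for each of the first $m+1$ input letters $s$. The frequencies sum to $1$, and every letter of positive frequency is a duplicate. Theorems 1 and 2 therefore find duplicates in space $O(\log^3m)$ and $O(\log^2m)$ respectively.

Logarithms are to base 2. In FINDPOSITIVE we may add letters of frequency zero, so we take $m$ to be a power of two. Let $\chi:[m]\to\{\pm1\}^{\log m}$ be the binary encoding, which is a bijection. The function $\mathrm{sgn}$ acts on vectors coordinatewise, with $\mathrm{sgn}(0)=1$. We write $\ell_1(x)=\sum_i|x[i]|$ and $F=\ell_1(f)$. The promise says that the positive frequencies sum to more than $F/2$.

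A random function $q:[m]\to[K]$ is *pairwise independent* if $(q(i),q(j))$ is uniform on $[K]^2$ whenever $i\ne j$. When $K$ is a power of two, such a function can be drawn, stored and evaluated with $O(\log m+\log K)$ bits. To do so, pick $\alpha,\beta$ uniformly in the field with $\max(m,K)$ elements, and keep $\log K$ bits of $\alpha i+\beta$ (see [CG89]). All our hash functions are of this kind, and different ones are drawn independently.

## 3 Making a Positive Letter Heavy

Let $N$ be the least power of two with $N\ge\min(m,n)$. At most $N$ letters have nonzero frequency. Draw a hash function $u:[m]\to[N]$ and set
$$w[i]=\lceil N/u(i)\rceil,\qquad z[i]=w[i]\,f[i].$$

**LEMMA 3.1.**

*(a) $\mathbb E[\ell_1(z)]\le(2+\log N)F$.*

*(b) With probability at least $7/8$, some letter $i$ has $z[i]\ge F/18$.*

**Proof:** Part (a) holds because $\mathbb E[w[i]]\le1+\sum_{s=1}^N1/s\le2+\log N$.

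For (b), put $T=F/18$. Since all weights are at least $1$, we may assume that $f[i]<T$ for every $i$. Let $Z$ count the letters of positive frequency that satisfy $u(i)\le Nf[i]/T$. Every such letter has $z[i]\ge T$. We have
$$\mathbb E[Z]=\sum_{i:f[i]>0}\frac{\lfloor Nf[i]/T\rfloor}{N}\ \ge\sum_{i:f[i]>0}\Big(\frac{f[i]}T-\frac1N\Big)>\frac{F}{2T}-1=8.$$
As $Z$ is a sum of pairwise independent indicators, $\mathrm{Var}[Z]\le\mathbb E[Z]$. Chebyshev's inequality gives $\Pr[Z=0]\le1/\mathbb E[Z]<1/8$. ■

## 4 FINDPOSITIVE with Two Hash Tables

Let $R$ be the least power of two with $R\ge288(2+\log N)$.

---

**ALGORITHM 1. LARGEST CANDIDATE**

**Step 1:** Draw hash functions $u:[m]\to[N]$, $g:[m]\to[R]$ and $h:[m]\to[R^2]$. Set the vectors $Y_1,\dots,Y_R\in\mathbb Z^{\log m}$ and the integers $X_1,\dots,X_{R^2}$ to zero.

**Step 2:** On reading $(i,c)$, add $c\,w[i]\,\chi(i)$ to $Y_{g(i)}$, and add $c\,w[i]$ to $X_{h(i)}$.

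**Step 3:** For each $b\in[R]$, let the candidate $a_b$ be the letter with $\chi(a_b)=\mathrm{sgn}(Y_b)$. Return a candidate $a_b$ that maximizes $X_{h(a_b)}$.

---

**Proof of Theorem 1:** At the end of the stream,
$$Y_b=\sum_{j:g(j)=b}z[j]\,\chi(j),\qquad X_s=\sum_{j:h(j)=s}z[j].$$
For $q\in\{g,h\}$, denote the mass that collides with the letter $i$ by
$$\nu_q(i)=\sum_{j\ne i:\ q(j)=q(i)}|z[j]|.$$
Let $p$ be the first letter maximizing $z[p]$. We collect all the errors that matter in one random variable,
$$D=\nu_g(p)+\sum_{b=1}^R\nu_h(a_b).$$

*The algorithm succeeds whenever $z[p]>D$.* Each coordinate of $Y_{g(p)}$ is within $\nu_g(p)<z[p]$ of the same coordinate of $z[p]\chi(p)$. Hence $a_{g(p)}=p$, and $p$ is a candidate. Now let $a_b$ be a candidate with $f[a_b]\le0$. Then $z[a_b]\le0$ and $b\ne g(p)$. Since $|X_{h(i)}-z[i]|\le\nu_h(i)$ for every $i$,
$$X_{h(p)}-X_{h(a_b)}\ \ge\ z[p]-\nu_h(p)-\nu_h(a_b)\ \ge\ z[p]-D\ >\ 0.$$
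So $a_b$ is not returned.

*The event $z[p]>D$ has probability at least $3/4$.* Fixing $u$ fixes $z$ and $p$, and each other letter then collides with $p$ under $g$ with probability $1/R$. Fixing $u$ and $g$ fixes the candidates, and each other letter then collides with a given candidate under $h$ with probability $1/R^2$. By Lemma 3.1(a),
$$\mathbb E[D]\le\Big(\frac1R+R\cdot\frac1{R^2}\Big)\mathbb E[\ell_1(z)]\le\frac F{144}.$$
Markov's inequality gives $\Pr[D\ge F/18]\le1/8$, and Lemma 3.1(b) gives $\Pr[z[p]<F/18]\le1/8$. Outside these two events, $z[p]>D$.

*Space.* Since $N\le m$ and $N<2n$, the number $R$ is both $O(\log m)$ and $O(\log n)$. There are thus $R\log m+R^2=O(\log n\log m)$ counters. Each has magnitude at most $N\sum_t|c_t|\le n^{O(1)}$ at all times, and so fits in $O(\log n)$ bits. The three hash functions take $O(\log m)$ random bits, and each weight is computed from $u$ when needed. ■

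**Remark:** An increment costs three hash evaluations and changes $1+\log m$ counters. Step 3 examines only $R$ letters.

## 5 Saving a Logarithmic Factor

We keep the weights, and replace both tables by a single sum of random sign vectors. Estimating coordinates by correlation with nearly orthogonal vectors is a known method; see Nelson, Nguyễn and Woodruff [NNW12]. We combine it with a second moment calculation as in [AMS99], and a split into large and small coordinates as in [JST11, Lemma 3].

Put $\tau=10^{-6}$ and $k=\lceil2\tau^{-4}\ln(32m^2)\rceil=O(\log m)$. These constants are chosen only for ease of checking.

---

**ALGORITHM 2. LARGEST CORRELATION**

**Step 1:** Draw hash functions $u:[m]\to[N]$ and $v:[m]\to\{\pm1\}^k$. Set $y\in\mathbb Z^k$ to zero.

**Step 2:** On reading $(i,c)$, add $c\,w[i]\,v(i)$ to $y$.

**Step 3:** Return a letter $i\in[m]$ that maximizes $y\cdot v(i)$.

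---

For the analysis, let $x_j=z[j]/F$, and let $e_j$ be the unit vector $v(j)/\sqrt k$. Step 3 maximizes the score
$$s_i=\frac{y\cdot v(i)}{kF}=\sum_jx_j\,(e_j\cdot e_i).$$

**LEMMA 5.1.** *With probability at least $7/8$, every letter $i$ satisfies $|s_i-x_i|<1/36$.*

**Proof:** For $t>0$, let $M(t)$ count the letters with $|x_j|\ge t$. Since $w[j]\le2N/u(j)$, such a letter has $u(j)\le2N|f[j]|/(Ft)$. This has probability at most $2|f[j]|/(Ft)$, so $\mathbb E[M(t)]\le2/t$.

Let $H=\{j:|x_j|\ge\tau\}$ and $r=\sum_{j\notin H}x_je_j$. The vectors $e_j$ are independent of $u$, and $\mathbb E[e_i\cdot e_j]=0$ for $i\ne j$. Therefore
$$\mathbb E[r\cdot r]=\mathbb E\Big[\sum_{j\notin H}x_j^2\Big]\le\mathbb E\Big[\sum_j\min(|x_j|,\tau)^2\Big]=\int_0^\tau2t\,\mathbb E[M(t)]\,dt\le4\tau.$$

Each of the following statements fails with probability at most $1/32$:

1. $|x_j|<64$ for all $j$.
2. $|H|\le64/\tau$.
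3. $r\cdot r\le128\tau$.
4. $|e_i\cdot e_j|\le\tau^2$ for all $i\ne j$.

For the first three, apply Markov's inequality to $M(64)$, $M(\tau)$ and $r\cdot r$. For the fourth, the pair $(v(i),v(j))$ is uniform, so $e_i\cdot e_j$ is an average of $k$ independent uniform signs. By Hoeffding's inequality [Hoe63], such an average exceeds $\varepsilon$ in magnitude with probability at most $2\exp(-k\varepsilon^2/2)$. Summing over the pairs gives at most $m^2\exp(-k\tau^4/2)\le1/32$.

Suppose that all four hold. For every $i$,
$$s_i-x_i=r\cdot e_i+\sum_{j\in H\setminus\{i\}}x_j\,(e_j\cdot e_i)-x_i\,\mathbf 1[i\notin H].$$
Bounding the first term by Cauchy–Schwarz, we obtain
$$|s_i-x_i|\le\sqrt{128\tau}+\frac{64}{\tau}\cdot64\cdot\tau^2+\tau<0.016<\frac1{36}.\qquad■$$

**Proof of Theorem 2:** With probability at least $3/4$, the conclusions of Lemmas 3.1(b) and 5.1 both hold. Some letter then has $x_i\ge1/18$ and scores above $1/36$, while every letter with $f[i]\le0$ scores below $1/36$. So the letter returned has positive frequency.

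The vector $y$ consists of $O(\log m)$ counters of $O(\log n)$ bits. The two hash functions take $O(\log m+k)=O(\log m)$ random bits. Step 3 visits the letters one at a time and remembers the best so far, which needs $O(\log m+\log n)$ further bits. ■
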